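# LIMITS OF SPARSE PERTURBATION RECOVERY WHEN THE SOLUTION IS UNKNOWN

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pilanci and Arikan showed that a $k$-sparse perturbation of an overdetermined system, drawn from $N$ structure matrices of coherence $\mu$, can be recovered if $k\mu\le 1/2$ and the solution is known. We study how much of this guarantee survives, in the worst case, when the solution is unknown. Let the system be $m\times n$ with $n$ large, let $\mu$ be the block coherence, and let $k\mu=n^{-\alpha}$ for a fixed $\alpha>0$ with $1/(2\alpha)$ not an integer. The answer is governed by $t=\lfloor 1/(2\alpha)\rfloor$. For $k\ge t$ and $N$ polynomial in $n$, we construct perfectly conditioned data that are explained exactly by $\lfloor N/k\rfloor^t$ well separated perturbations. Conversely, for every $k$, a randomized polynomial time algorithm lists $N^t\,\mathrm{poly}(n,k)$ candidates that approximate the perturbation to within any fixed fraction of the norm of the data. For fixed $k$ we find the exact exponent of the list size. For $t\ge2$, the randomized Strong Exponential Time Hypothesis rules out time $N^{t-\epsilon}\mathrm{poly}(m,n)$ even when the perturbation is unique. If $k\mu$ is only a small constant, superpolynomial lists can be necessary.

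***Index Terms*—** Structured Perturbations, Total Least Squares, Block Coherence, List Recovery, Lower Bounds

## I. INTRODUCTION

In calibration and blind channel identification, a linear system $A_0x_0=y_0$ has to be solved from corrupted copies of both $A_0\in\mathbb R^{m\times n}$ and $y_0$. Total Least Squares treats small dense errors [2], and linear programming corrects sparse errors confined to $y_0$ [3]. Pilanci and Arikan [1] considered errors that combine $k$ out of $N$ known structure matrices. For known $x_0$ they proved exact recovery when the coherence is below $1/(2k-1)$. For unknown $x_0$ they gave an error bound that requires the Least Squares estimate to be close to $x_0$, and they proposed two local search algorithms. They identified ill-conditioning and coherence as the obstacles to recovery. This raises the question of what can be guaranteed once both obstacles are removed.

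Related work addresses different settings. Zhu, Leus and Giannakis [4] impose sparsity on $x_0$. Lifting methods solve bilinear problems with random or generic data [5], [6]. For arbitrary data, Barak, Kothari and Steurer [7] find approximately rank one matrices in a subspace in time roughly exponential in the square root of the matrix size. The closest work on multiple sparse solutions is that of Abo Khamis, Gilbert, Ngo and Rudra [8], who bound list sizes in terms of coherence. Like the hardness results in [9], it concerns a known dictionary. There the exact problem has a unique and easily computed solution below the threshold $1/(2k-1)$.

We show that an unknown $x_0$ creates ambiguity and hardness far below that threshold, even at condition number one or two. Both are measured by $\log n/(2\log(1/k\mu))$, rounded down. Section II proves the lower bounds. Section III gives an estimator whose list size has the same power of $N$ when $k\mu$ is polynomially small. Section IV determines the exact exponents for fixed $k$.

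## II. LOWER BOUNDS FOR SPARSE PERTURBATIONS

As in [1], the observed quantities are

$$A=A_0+\sum_{i=1}^N p_iA_i,\qquad y=y_0+\sum_{i=1}^N p_iy_i, \tag{1}$$

where $p$ has at most $k$ nonzero entries. Put $d=n+1$ and

$$B=[A\ \ y],\qquad B_i=[A_i\ \ y_i],\qquad B(p)=B-\sum_i p_iB_i .$$

With $z=(x,-1)$, the corrected system reads $B(p)z=0$, and the dictionary of [1] is $\Phi(x)=[B_1z|\cdots|B_Nz]$. Unmarked norms are Euclidean or spectral. We scale $B$ and $p$ together so that $\|B\|\le1$. Errors are therefore measured against the norm of the data.

*Definition 1:* A $k$-sparse $p$ is *$\sigma$-consistent* if $\|B(p)z\|\le\sigma\|z\|$ for some $z=(x,-1)$. It is *consistent* if this holds with $\sigma=0$.

Any consistent $p$ could have produced the data. Since $x_0$ is unknown, incoherence must be assumed for all $x$. We consider two ways of doing so.

**Case I: $\Phi(x)$ is incoherent for every real $x$.** This assumption is too weak, even at its ideal value.

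*Theorem 2.1: (Pointwise Coherence)* With $k$ part of the input, deciding whether a consistent $p$ exists is NP-hard. This holds even if $\mathrm{cond}(B)\le2$ and $\Phi(x)$ has orthogonal columns of equal length for every real $x$.

*Proof:* Write $u\wedge z=(u_az_b-u_bz_a)_{a<b}$. Given a system $Gx=b$ scaled so that $\|[G\ b]\|\le1$, define $d+1$ structure matrices and the data by

$$B_iz=(z_i,\ e_i\wedge z,\ 0,\ 0)\quad(i\le d),\qquad B_{d+1}z=(0,0,z,0),$$

$$Bz=\tfrac12(-z_d,\ 0,\ z,\ [G\ b]z).$$

Lagrange's identity gives $\|\sum p_iB_iz\|=\|p\|\|z\|$, which is the claim about $\Phi(x)$. Also $I\preceq4B^TB\preceq3I$. For $z=(x,-1)$, the equation $B(p)z=0$ holds exactly when $Gx=b$ and $2p=(z/\|z\|^2,1)$. Such a $p$ has two more nonzero entries than $x$. Deciding whether a linear system has a solution of given sparsity is NP-hard [10, problem MP5]. ■

**Case II: the structure matrices are incoherent.** The following stronger assumption is used in the rest of the paper.

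*Definition 2:* The structure is *$\mu$-incoherent* if

$$\|B_i^TB_i-I\|\le\mu\ \ \text{for all } i,\qquad \|B_i^TB_j\|\le\mu\ \ \text{for all } i\ne j. \tag{2}$$

We write $\delta=k\mu$.

*Remark 1:* Up to normalization, this is the block coherence of [11]. It is a quantitative form of the orthogonal perturbations in [1, Corollary 2.3]. All examples below have $B_i^TB_i=I$. In that case (2) implies that $\Phi(x)$ has coherence at most $\mu$ for every $x$. Conversely, coherence at most $\mu/2$ for every *complex* $x$ implies (2), since the norm of a matrix is at most twice its numerical radius.

*Definition 3:* $L^*(\sigma,\eta)$ is the least $L$ for which some randomized estimator has the following property. For any $m$, any $\mu$-incoherent structure with at most $N$ matrices, and any data with $\|B\|\le1$, it outputs at most $L$ vectors. Each $\sigma$-consistent $p$ is within distance $\eta$ of an output with probability at least $1/2$.

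If an instance has $Q$ such vectors $p$, and no ball of radius $\eta$ contains more than $K$ of them, then $L^*\ge Q/(2K)$.

We use a standard consequence of Hoeffding's inequality. Two random vectors in $\{\pm1\}^r/\sqrt r$ have inner product exceeding $\nu$ in magnitude with probability at most $2e^{-r\nu^2/2}$. Hence

$$r\ge4\nu^{-2}\ln q\ \Longrightarrow\ \{\pm1\}^r/\sqrt r\ \text{ contains } q \text{ vectors of coherence at most }\nu. \tag{3}$$

Such vectors serve as short labels for many objects, as in quantum fingerprinting [12]. Our construction stores the labels of the active perturbations in the tensor factors of the unknown solution.

*Lemma 2.2: (Product Construction)* Let $s,g\ge1$ and $\nu>0$. For $a=1,\dots,s$, let $\mathcal U_a\subset\mathbb R^{r_a}$ be a finite set of unit vectors with coherence at most $\nu$ and nonzero last entries. Suppose $r_1\cdots r_s\le d$. Then there are data $B$ and a $(2\nu/g)$-incoherent structure

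$$\{B_{a,u,l}:\ a\le s,\ u\in\mathcal U_a,\ l\le g\},$$

all with orthonormal columns, with the following property. For every $(u_1,\dots,u_s)\in\prod_a\mathcal U_a$ we have $B(p)z=0$, where

$$p_{a,u,l}=\begin{cases}1/\sqrt{sg},&u=u_a,\\0,&\text{otherwise,}\end{cases}\qquad z=(0,\ u_1\otimes\cdots\otimes u_s). \tag{4}$$

If $g=1$, these are the only solutions with $p$ $s$-sparse and $z\neq0$, up to the scale of $z$.

*Proof:* Write $z=(z',z'')$, where $z''\in\mathbb R^{r_1}\otimes\cdots\otimes\mathbb R^{r_s}$ and $z'$ holds the remaining coordinates. Let $e$ denote the first basis vector of each factor. For $u\in\mathcal U_a$, let $R_u$ be the Householder reflection taking $u$ to $e$, or the identity if $u=e$. Let $U_{a,u}$ be the orthogonal matrix that fixes $z'$ and applies $R_u$ to the $a$th factor of $z''$.

Define the linear map $F_a$ that moves the $a$th factor out and leaves $e$ in its place:

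$$F_a(z',\,w_1\otimes\cdots\otimes w_s)=w_a\otimes(0,\ w_1\otimes\cdots\otimes e\otimes\cdots\otimes w_s).$$

Then $\|F_az\|=\|z''\|$.

For each $a$, choose unit vectors $\psi_u$, $u\in\mathcal U_a$, of coherence at most $\nu/g$. With $e_l$ and the all-ones vector $\mathbf 1$ in $\mathbb R^g$, put

$$\phi_{u,l}=\big(u/\sqrt g,\ \ \psi_u\otimes(e_l-\mathbf 1/g)\big).$$

For fixed $u$ these $g$ vectors are orthonormal, and their sum is $\sqrt g\,(u,0)$. For $u\ne u'$ we have $|\langle\phi_{u,l},\phi_{u',l'}\rangle|\le2\nu/g$.

Divide the rows into blocks $0,1,\dots,s$. Let $B_{a,u,l}z$ equal $\phi_{u,l}\otimes U_{a,u}z$ in block $a$ and vanish elsewhere. Let $Bz$ equal $z'$ in block $0$ and $(F_az,0)/\sqrt s$ in each block $a\ge1$. All these maps are isometries. Structure matrices in different blocks have orthogonal ranges, and within a block

$$B_{a,u,l}^TB_{a,u',l'}=\langle\phi_{u,l},\phi_{u',l'}\rangle\,U_{a,u}^TU_{a,u'}.$$

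This proves the coherence bound. For $p$ as in (4), block $a$ of $B(p)z$ is $(F_az-u_a\otimes U_{a,u_a}z)/\sqrt s$, padded with zeros. It vanishes for the stated $z$, as does block $0$.

Now let $g=1$, and suppose $B(p)z=0$ with $p$ $s$-sparse and $z\neq0$. Block $0$ gives $z'=0$, so $F_az\ne0$ for every $a$. Each block $a\ge1$ therefore contains a nonzero coefficient, and by sparsity exactly one. Thus

$$F_az=\sqrt s\,p_{a,u_a,1}\;u_a\otimes U_{a,u_a}z$$

for some $u_a$. The left side has $e$ as its $a$th factor. Hence so does $U_{a,u_a}z$, and $z''$ has $u_a$ as its $a$th factor. Substituting back gives $\sqrt s\,p_{a,u_a,1}=1$. ■

The last entry of $z$ in (4) is nonzero, so each of these $p$ is consistent whenever $sg\le k$.

*Theorem 2.3: (Ambiguity)* Let $1\le s\le k\le N/2$ and $0<\delta\le1/2$. Put $q=\lfloor N/k\rfloor$ and $r=\lceil64s^2\delta^{-2}\ln N\rceil$, and suppose $n\ge r^s$. Then there is a $(\delta/k)$-incoherent instance, with at most $N$ structure matrices, $m\le3k^3rd$ and $B^TB=I$, that has $q^s$ consistent unit vectors at mutual distance at least $\sqrt{2/s}$. Moreover,

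$$L^*(0,\eta)\ge\tfrac12q^s\quad\text{for }\eta<1/\sqrt{2s},\qquad L^*(0,\tfrac12)\ge\tfrac12(\sqrt q/2)^s. \tag{5}$$

*Proof:* Take $g=\lfloor k/s\rfloor\ge k/(2s)$ and $\nu=\delta/(4s)$. Apply Lemma 2.2 to $s$ copies of a set of $q$ vectors in $\mathbb R^r$ given by (3). The coherence is at most $2\nu/g\le\delta/k$, and there are $sgq\le N$ matrices. By (3), the $\psi_u$ fit in dimension $g^2r$. Hence $m\le d+s(1+g^3)rd\le3k^3rd$.

Tuples that differ in $h$ places give perturbations at distance $\sqrt{2h/s}$. This proves the separation and the first bound. Two perturbations in a ball of radius $1/2$ have $h\le s/2$, so the ball contains at most $2^sq^{s/2}$ of them. This proves the second bound. ■

*Corollary 2.4:* Let $N=n$ and fix $\delta\in(0,1/2]$. For $k=\lfloor\ln n/(4\ln\ln n)\rfloor$,

$$L^*(0,\tfrac12)\ge n^{\Omega(\ln n/\ln\ln n)}.$$

More generally, $L^*(0,\frac12)$ is superpolynomial whenever $N=n$, $\delta=n^{-o(1)}$, $k\to\infty$ and $k\le\sqrt n$.

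*Proof:* For the first claim take $s=k$, noting that $r\le(\ln n)^4$ for large $n$. For the second, every fixed $s$ is eventually admissible. ■

*Remark 2:* In these examples, revealing $x_0$ makes the perturbation recoverable by linear programming [1, Theorem 2.2]. The overdetermination ratio $m/n$ can be raised at will by repeating and rescaling all rows. There is no conflict with [1, Theorem 2.4], because $A^\dagger y=0$ is far from $x_0$. The examples show that its closeness assumption cannot be replaced by assumptions on conditioning and coherence at the level $k\mu\le1/2$.

*Remark 3:* The corrected matrices can be made well conditioned too. Enlarge each factor to $\mathbb R^{r+1}$, let $R_u$ take $v_u=(u,1)/\sqrt2$ to $e$, and let $F_a$ move out $\sqrt2$ times the first $r$ coordinates of the $a$th factor. The same $p$ are consistent with $z=(0,\bigotimes_a v_{u_a})$, so $\|x\|^2=2^s-1$. Before rescaling, $A^TA$ is diagonal with entries in $[1/s,2]$, and $y=0$. Projecting the $a$th factor off $e$ in each block $a$ gives $\|B(p)w\|\ge\mathrm{dist}(w,\mathbb Rz)/\sqrt s$ for all $w$. The condition numbers of $A$ and of these corrected matrices are thus bounded in terms of $s$ alone.

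Uniqueness does not make the problem easy. The randomized Strong Exponential Time Hypothesis (SETH) states that for every $\epsilon>0$ there is a $w$ such that $w$-SAT on $v$ variables has no randomized $O(2^{(1-\epsilon)v})$ time algorithm. By [13], this is equivalent to the same statement for formulas with at most one satisfying assignment.

*Theorem 2.5: (Running Time)* Assume randomized SETH. Fix $k\ge2$, $0<\alpha<1/(2k)$ and $\epsilon>0$. No randomized algorithm running in time $N^{k-\epsilon}\mathrm{poly}(m,n)$ finds $p$ with probability $2/3$ on all instances with $k\mu\le n^{-\alpha}$, $\mathrm{cond}(B)\le2$ and exactly one consistent $p$. This holds even if the nonzero entries of $p$ all equal $1/(2k)$.

*Proof:* We use Williams's encoding of partial assignments by clause vectors [14]. Take a $w$-CNF with $v$ variables, $K=O(v^w)$ clauses and at most one satisfying assignment. After adding variables fixed by unit clauses, split the variables into $k$ equal groups. Each group has $q=2^{v/k}$ partial assignments.

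Give each partial assignment a vector $u\in\{\pm1\}^r/\sqrt r$, where $r>K$. Entry $j\le K$ is negative exactly when the partial assignment satisfies clause $j$. Entry $r$ is positive, and the other entries are random. By Hoeffding's inequality, with probability at least $1-kq^{-2}$ every group has coherence at most

$$\nu=(K+1)/r+\sqrt{8v/r}.$$

Put $d=r^k$. Since $k\alpha<1/2$, we can choose a perfect square $r$, polynomial in $v$, such that $2k\nu\le n^{-\alpha}$.

Apply Lemma 2.2 with $s=k$ and $g=1$. Append a zero row to every structure matrix. Append to $B$ a nonzero multiple, of norm at most one, of the row $b^T$, where $b=\sum_{j\le K}(e_j+e_r)^{\otimes k}$. Then $\mathrm{cond}(B)\le\sqrt2$, and

$$\langle b,u_1\otimes\cdots\otimes u_k\rangle=\sum_{j\le K}\prod_{a\le k}(u_{a,j}+u_{a,r}).$$

Each term is nonnegative, and the $j$th vanishes exactly when some group satisfies clause $j$. Consistent perturbations therefore correspond bijectively to satisfying assignments.

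Divide $B$ by $2\sqrt k$. Then $\|B\|\le1$ and the nonzero entries of $p$ equal $1/(2k)$. For a suitable multiple of $b$, all matrix entries are rationals with $O(\log v)$ bits. We have $N=kq$ and $m,n=\mathrm{poly}(v)$. Running the assumed algorithm and checking its answer decides the formula in time

$$\big(2^{v/k}+2^{(1-\epsilon/k)v}\big)\mathrm{poly}(v).$$

The exponential rate does not depend on $w$, which contradicts SETH. ■

## III. A MATCHING ESTIMATOR WHEN $x_0$ IS NOT KNOWN

The estimator first locates a small set that carries most of $p$, and then finds the coefficients on that set. No condition number is assumed. Running times count real arithmetic operations, with Gaussian sampling and eigenvalue computations charged polynomial cost.

Assume $0<\delta\le1/4$ and $\sigma\le1/4$. Fix a $\sigma$-consistent $p$ and a unit vector $z$ with $\|B(p)z\|\le\sigma$. Put

$$M_i=B_i^TB,\qquad\gamma=2\sigma+2\sqrt\delta .$$

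We use two Schatten norms, $\|X\|_{(1)}=\|X\|_F$ and $\|X\|_{(2)}=\|XX^T\|_F^{1/2}$. Both dominate $\|X\|$. The next lemma says that $z$ is nearly a common eigenvector of the $M_i$, while most $M_i$ shrink any given matrix.

*Lemma 3.1:* We have $\|p\|\le2$. For $|S|\le1/\mu$ and any vector $w$,

$$\Big(\sum_{i\in S}\|M_i(z+w)-p_iz\|^2\Big)^{1/2}\le\gamma+2\|w\|. \tag{6}$$

For $\rho\in\{1,2\}$, any index set $S$ and any $d\times d$ matrix $X$,

$$\sum_{i\in S}\|M_iX\|_{(\rho)}^{2\rho}\le(2+|S|\mu^\rho)\,\|X\|_{(\rho)}^{2\rho}. \tag{7}$$

*Proof:* Let $B_S=[B_i]_{i\in S}$. By (2), $\|B_S^TB_S-I\|\le|S|\mu$. This gives (7) for $\rho=1$. Taking $S$ to be the support of $p$ gives $(1-\delta)\|p\|^2\le(1+\sigma)^2$, so $\|p\|\le2$.

Next,

$$M_i(z+w)-p_iz=B_i^T\big(B(p)z+Bw\big)+\Big(\sum_jp_jB_i^TB_jz-p_iz\Big).$$

If $|S|\le1/\mu$, then $\|B_S\|\le2$, so the first terms contribute at most $2\sigma+2\|w\|$ to (6). Each second term has norm at most $\mu\|p\|_1\le2\mu\sqrt k$. Together these contribute at most $2\sqrt\delta$.

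For $\rho=2$ we pass to tensor squares, as in the Welch bounds [15]. Let $W=BXX^TB^T$. Then $\|W\|_F\le\|X\|_{(2)}^2$ and

$$\|M_iX\|_{(2)}^4=\|(B_i\otimes B_i)^T\mathrm{vec}(W)\|^2 .$$

The Gram matrix of $[B_i\otimes B_i]_{i\in S}$ has diagonal blocks of norm at most $(1+\mu)^2\le2$ and other blocks of norm at most $\mu^2$. Its norm is therefore at most $2+|S|\mu^2$. ■

*Definition 4:* A matrix $X$ *tracks* $z$ with gain $\theta$ and error $\epsilon$ if $Xz=\theta'(z+w)$ for some $|\theta'|\ge\theta$ and $\|w\|\le\epsilon$.

For $0<\eta\le1$ put $\epsilon_s=\gamma((5/\eta)^s-1)$. Then $\epsilon_0=0$ and

$$2(\gamma+2\epsilon_s)/\eta\le\epsilon_{s+1}. \tag{8}$$

### III-A. Locating the Support

For a word $I=(i_1,\dots,i_s)$, write $X_I=M_{i_s}\cdots M_{i_1}$. The empty word gives the identity.

> **Algorithm 1.** Support search on an index set $D$, with norm index $\rho$ and depth $\ell$
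>
> $J\leftarrow\min(|D|,\ \lceil\mu^{-\rho}\rceil-1)$
>
> **for** each word $I$ over $D$ of length at most $\ell$ **do**
>
> &emsp;output the set $H_I$ of the $J$ indices $i\in D$ with largest $\|M_iX_I\|_{(\rho)}$
>
> **end for**

*Lemma 3.2:* Let $0<\eta\le1$ and suppose

$$\gamma\,(5/\eta)^{\ell+1}\le\tfrac12,\qquad\Big(\frac{\eta}{4\sqrt\delta}\Big)^{\ell+1}>2d^{1/(2\rho)}. \tag{9}$$

Then some output $H$ of Algorithm 1 satisfies $\|p_{D\setminus H}\|\le\eta$.

*Proof:* Suppose not. For each $s\le\ell+1$ we find a word $I$ of length $s$ such that $X_I$ tracks $z$ with gain $(\eta/(2\sqrt k))^s$ and error $\epsilon_s$, and

$$\|X_I\|_{(\rho)}\le(2\sqrt\mu)^s\,d^{1/(2\rho)}.$$

The empty word works for $s=0$.

Given such a word with $s\le\ell$, write $X_Iz=\theta'(z+w)$. Let $S$ consist of the $i\in D\setminus H_I$ with $|p_i|\ge\eta/(2\sqrt k)$. The other entries of $p_{D\setminus H_I}$ have total norm at most $\eta/2$, so $\|p_S\|\ge\eta/2$. Also $|S|\le k\le1/\mu$. By (6) and (8), some $i\in S$ satisfies

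$$\|M_i(z+w)-p_iz\|\le|p_i|\,\epsilon_{s+1}.$$

Thus $M_iX_I$ tracks $z$ as required.

Since $i\notin H_I$, the set $H_I\cup\{i\}$ has at least $\mu^{-\rho}$ elements, and $i$ gives the smallest term of (7) on that set. Hence

$$\|M_iX_I\|_{(\rho)}\le(3\mu^\rho)^{1/(2\rho)}\|X_I\|_{(\rho)}\le2\sqrt\mu\,\|X_I\|_{(\rho)} .$$

This completes the induction.

At $s=\ell+1$ the error is at most $1/2$, so

$$\tfrac12\big(\eta/(2\sqrt k)\big)^s\le\|X_Iz\|\le(2\sqrt\mu)^sd^{1/(2\rho)}.$$

This contradicts (9). ■

Now fix $\alpha>0$, put $t=\lfloor1/(2\alpha)\rfloor$, and assume $k\mu\le n^{-\alpha}$ and $\sigma\le n^{-\alpha}$. Increasing $\mu$, we may take $\delta=n^{-\alpha}$. Then $\gamma\le4n^{-\alpha/2}$.

Run Algorithm 1 on all indices with $(\rho,\ell)=(2,t)$. Run it again on each output with $(\rho,\ell)=(1,\lfloor1/\alpha\rfloor)$. Call the resulting family $\mathcal H$. The first pass gives at most $(t+1)N^t$ sets, each of size less than $\mu^{-2}=k^2n^{2\alpha}$.

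In both passes $\alpha(\ell+1)/2>1/(2\rho)$. So there is $c_0=c_0(\alpha)>0$ such that (9) holds for large $n$ and all $\eta\in[n^{-c_0},1]$. For these $\eta$,

$$|\mathcal H|\le(nk)^{O(1)}N^t,\qquad\max_{H\in\mathcal H}|H|<1/\mu,\qquad\min_{H\in\mathcal H}\|p-p_H\|\le2\eta. \tag{10}$$

Computing $\mathcal H$ takes $mN^{t+1}(nk)^{O(1)}$ operations. The implied constants depend only on $\alpha$.

*Theorem 3.3: (Exact Recovery)* For every $\alpha>0$ there are $c,C>0$ such that the following holds for large $n$. If $k\mu\le n^{-\alpha}$, then all consistent $p$ whose nonzero entries exceed $n^{-c}$ in magnitude can be listed exactly, deterministically, in $mN^{t+1}(nk)^C$ operations.

*Proof:* Take $c=c_0/2$ and $\eta=n^{-c}/2$. By (10), some $H\in\mathcal H$ contains the support of $p$. Since $|H|\mu<1$, the matrix $B_H$ is injective. Let $K_i$, $i\in H$, be the $d\times d$ blocks of $B_H^\dagger B$. The equation $Bz=B_H(p_H\otimes z)$ gives $K_iz=p_iz$ for all $i\in H$.

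Start with the subspace $\mathbb R^d$. For each $i\in H$ in turn, replace every current subspace by its nonzero intersections with the real eigenspaces of $K_i$. The current subspaces always have a direct sum, so there are at most $d$ of them. This produces at most $d$ tuples of eigenvalues, including $p_H$. Test each tuple for consistency. ■

### III-B. Estimating the Coefficients

Small entries of $p$ may lie outside $H$, and then only the approximate equations (6) are available. Random linear combinations are a standard tool for joint eigenvalues of commuting matrices [16], but the $M_i$ need not commute. We instead multiply random combinations and condition on moderately large Gaussian correlations. This adapts the reweighting idea of [7].

> **Algorithm 2.** Coefficient search on $H$, with parameters $\eta,\lambda,T$
>
> $X\leftarrow I$
>
> **for** $s=0,\dots,T-1$ **do**
>
> &emsp;$\Gamma\leftarrow\big(\langle M_iX,M_jX\rangle_F\big)_{i,j\in H}$
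>
> &emsp;$E\leftarrow$ span of the eigenvectors of $\Gamma$ with eigenvalue above $\|X\|_F^2/\lambda^2$
>
> &emsp;output an $\eta$-net of the ball of radius $2$ in $E$
>
> &emsp;draw a standard Gaussian $\omega\in\mathbb R^H$ and set $X\leftarrow\sum_{i\in H}\omega_iM_iX$
>
> **end for**

For $|H|<1/\mu$, (7) gives $\mathrm{tr}\,\Gamma\le4\|X\|_F^2$. Thus $\dim E\le4\lambda^2$, and the size of each net is bounded in terms of $\lambda$ and $\eta$.

*Lemma 3.4:* Let $|H|<1/\mu$, $0<\eta\le1$ and $\lambda\ge2$. Suppose

$$\gamma(5/\eta)^T\le\tfrac12,\qquad(\lambda\eta/6)^T>2\sqrt d. \tag{11}$$

Let $\pi_\lambda$ be the standard Gaussian measure of $[\lambda,2\lambda]$. With probability at least $(\pi_\lambda/2)^T$, some output of Algorithm 2 is within $2\eta$ of $p_H$.

*Proof:* It suffices that $\mathrm{dist}(p_H,E)\le\eta$ at some step. Consider a step $s$ at which this fails, and suppose $Xz=\theta'(z+w)$ with $\|w\|\le\epsilon_s$. Let $h$ be the unit vector along the component of $p_H$ orthogonal to $E$. Then

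$$\langle h,p_H\rangle>\eta,\qquad\Big\|\sum h_iM_iX\Big\|_F\le\|X\|_F/\lambda.$$

Write $\omega=\xi h+\omega'$ with $\omega'\perp h$. The scalar $\xi$ is a standard Gaussian independent of $\omega'$, and $\omega'$ has covariance at most $I$. Put $f_i=M_i(z+w)-p_iz$. Apply Markov's inequality to the squared norms, using the trace bound and (6). With probability at least $1/2$, both

$$\Big\|\sum\omega_i'M_iX\Big\|_F\le4\|X\|_F\quad\text{and}\quad\Big\|\sum\omega_i'f_i\Big\|\le2(\gamma+2\epsilon_s)$$

hold. Given $\omega'$, with probability at least $\pi_\lambda$ we also have $\lambda\le|\xi|\le2\lambda$ and $\xi\langle\omega',p_H\rangle\ge0$.

On these events the updated matrix $X^+$ satisfies $\|X^+\|_F\le6\|X\|_F$ and

$$X^+z=\theta'\Big(\langle\omega,p_H\rangle z+\sum\omega_if_i\Big).$$

Here $|\langle\omega,p_H\rangle|\ge|\xi|\eta$, while

$$\Big\|\sum\omega_if_i\Big\|\le(|\xi|+2)(\gamma+2\epsilon_s)\le2|\xi|(\gamma+2\epsilon_s).$$

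So the gain grows by a factor of at least $\lambda\eta$, and by (8) the new error is at most $\epsilon_{s+1}$.

With probability at least $(\pi_\lambda/2)^T$, these events occur at every step until the search succeeds or ends. If it ended without success, the final matrix would satisfy

$$\tfrac12(\lambda\eta)^T\le\|Xz\|\le\|X\|_F\le6^T\sqrt d,$$

contrary to (11). ■

*Theorem 3.5: (Stable List Recovery)* For all $\alpha,\eta>0$ there is a $C$ such that the following holds for large $n$ and all $k$ and $N$. If $k\mu\le n^{-\alpha}$ and $\sigma\le n^{-\alpha}$, then

$$L^*(\sigma,\eta)\le(nk)^CN^t,\qquad t=\lfloor1/(2\alpha)\rfloor. \tag{12}$$

The list can be computed in $mN^{t+1}(nk)^C$ operations.

*Proof:* We may assume $\eta\le1$. Take $T=\lfloor\alpha\ln n/(3\ln(5/\eta))\rfloor$. The first condition in (11) holds for large $n$. Since $T=\Theta(\ln n)$, the second holds for a constant $\lambda=\lambda(\alpha,\eta)$.

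On each $H\in\mathcal H$, run Algorithm 2 independently $\lceil(2/\pi_\lambda)^T\rceil=n^{O(1)}$ times. By (10) and Lemma 3.4, some output is within $4\eta$ of $p$ with probability at least $1-1/e$. Replace $\eta$ by $\eta/4$. ■

*Remark 4:* Suppose $1/(2\alpha)$ is not an integer. For $k\ge t\ge1$, $\eta<1/\sqrt{2t}$ and $N\ge2k$ any fixed power of $n$, Theorem 2.3 with $s=t$ gives $L^*\ge\frac12\lfloor N/k\rfloor^t$ for large $n$. The power of $N$ in (12) therefore cannot be lowered. For $t\ge2$, Theorem 2.5 with $k=t$ shows that, under SETH, the power of $N$ in Theorem 3.3 is within one of optimal.

## IV. SHARP EXPONENTS FOR FIXED SPARSITY

In this section $k\ge1$ and $\alpha,\beta>0$ are fixed, and $1/(2\alpha)$ is not an integer. We take $k\mu=n^{-\alpha}$, $N=\lfloor n^\beta\rfloor$, $t=\lfloor1/(2\alpha)\rfloor$ and $n\to\infty$.

### IV-A. Size of the List

*Theorem 4.1: (List Size)* For fixed $0<\eta<1/\sqrt{2k}$ and $0\le\sigma\le n^{-\alpha}$,

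$$L^*(\sigma,\eta)=n^{\Lambda+o(1)},\qquad\Lambda=\min\big\{k\beta,\ \ 1+t\max(\beta-2\alpha,0)\big\}. \tag{13}$$

*Proof:* We begin with the upper bound. Since $\|p\|\le2$, a net of constant size on each support gives $L^*=O(N^k)$.

For the other term, put $\tau=\eta/(2\sqrt k)$, and let the word $I=(i_1,\dots,i_s)$ list the indices with $|p_i|\ge\tau$. The remaining entries have norm at most $\eta/2$. Applying (6) to one index at a time shows that $X_I$ tracks $z$ with gain $\tau^k$ and error $O(\gamma)$. Hence $\|X_I\|_{(2)}\ge\tau^k/2$ for large $n$. It suffices to count the words of length at most $k$ with this property, and to output a net of constant size for each.

Let $j_b$ be the position of $i_b$ when all indices $i$ are sorted by decreasing $\|M_iX_{(i_1,\dots,i_{b-1})}\|_{(2)}$, with a fixed rule for ties. These positions determine $I$. Put $R=\mu^{-2}$. By (7),

$$\|X_I\|_{(2)}^4\le d\prod_b\Big(\frac2{j_b}+\frac1R\Big)\le\frac{3^kd}{\prod_b\min(j_b,R)} .$$

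Thus $\prod_b\min(j_b,R)=O(d)$.

Let $h$ be the number of positions with $j_b\ge R$. Since $R^{t+1}/d\to\infty$, we have $h\le t$ for large $n$. These positions can be chosen in at most $2^kN^h$ ways. The others have product $O(d/R^h)$. For $P\ge1$, the number of tuples of positive integers of a given length at most $k$ with product at most $P$ is at most $P(1+\ln P)^k$. The number of words is therefore at most

$$n^{1+o(1)}\max(1,N/R)^t,$$

as required.

For the lower bound, use Lemma 2.2 with $g=1$ and $\nu=\mu/2$. Put $q=\lfloor N/k\rfloor$. By (3) there is a set $\mathcal U$ of $q$ sign vectors of coherence at most $\nu$ in dimension $r=n^{2\alpha+o(1)}$. We may also use orthonormal bases, rotated so that all last entries are nonzero. There are three cases.

- If $\beta\le2\alpha$, use $k$ orthonormal bases of size $\min(q,\lfloor n^{1/k}\rfloor)$. This gives $n^{\min(k\beta,1)-o(1)}$ consistent vectors.
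- If $\beta>2\alpha$ and $t\ge k$, use $k$ copies of $\mathcal U$. They fit because $2\alpha k<1$. This gives $q^k$ consistent vectors.
- If $\beta>2\alpha$ and $t<k$, use $t$ copies of $\mathcal U$ and one orthonormal basis of size $\lfloor n/r^t\rfloor$. For large $n$ this size lies between $1$ and $q$, because $0<1-2\alpha t<2\alpha<\beta$. This gives $n^{t\beta+1-2\alpha t-o(1)}$ consistent vectors.

In each case the vectors are at mutual distance at least $\sqrt{2/k}>2\eta$. ■

*Remark 5:* The exponent can jump as the coherence varies. For $N=n$ and $k\ge3$, it equals $1$ when $\alpha>1/2$ and rises continuously to $3/2$ as $\alpha$ decreases to $1/4$. It then jumps to $2$.

### IV-B. Stability Under Noise

The same integer $t$ determines how noise affects the attainable accuracy.

*Theorem 4.2: (Stability)* Fix $0<\sigma\le1/4$. For large $n$,

$$L^*(\sigma,\eta)=O(N^tn^{2\alpha k})\qquad\text{if }\ \eta\ge60\,\sigma^{1/(t+1)}, \tag{14}$$

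$$L^*(\sigma,\eta)\ge\frac12\binom Nk\qquad\text{if }\ \eta\le\frac{\sigma^{1/(t+1)}}{3\sqrt k}. \tag{15}$$

The lower bound holds even when $A$ has orthonormal columns.

*Proof:* Put $\eta_1=30\sigma^{1/(t+1)}$. If $\eta_1>1$, the zero vector alone gives (14). Otherwise, for large $n$ we have $\gamma\le3\sigma$, and (9) holds with $\eta_1$, $\rho=2$ and $\ell=t$. Algorithm 1 returns $O(N^t)$ sets of size $O(n^{2\alpha})$, one of which satisfies $\|p-p_H\|\le\eta_1$. Output an $\eta_1$-net on every subset of size at most $k$ of each set. This proves (14).

For (15), use (3) to choose unit vectors $\phi_1,\dots,\phi_N$ of coherence at most $\mu$ in dimension $r=n^{2\alpha+o(1)}$. For large $n$ we have $1+r+\dots+r^t\le n$. We can therefore write

$$z=(z',z_t,\dots,z_1,z_0),\qquad z_j\in(\mathbb R^r)^{\otimes j}.$$

Let $B_iz=(0,\phi_i\otimes z)$. This structure is $\mu$-incoherent. Its second block of rows contains the spaces $(\mathbb R^r)^{\otimes j}$, $1\le j\le t+1$, as orthogonal summands.

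Let $B$ copy $z'$ into the first block, copy $z_j$ into the summand of order $j$ for $1\le j\le t$, and ignore $z_0$. Then $A$ has orthonormal columns and $y=0$.

Given any $k$-sparse $p$, put $u=\sum p_i\phi_i$, $z'=0$ and $z_j=-u^{\otimes j}$ for $0\le j\le t$. All terms of $B(p)z$ cancel except $u^{\otimes(t+1)}$. Since $\|z\|\ge1$ and $\|u\|\le2\|p\|$, every $k$-sparse $p$ of norm $\frac12\sigma^{1/(t+1)}$ is $\sigma$-consistent.

Take one such vector with equal positive entries on each support of size $k$. Their mutual distances are at least $\sigma^{1/(t+1)}/\sqrt{2k}>2\eta$. ■

*Remark 6:* When $\beta(k-t)>2\alpha k$, the bound (14) is polynomially smaller than $\binom Nk$. In that range, $\sigma^{1/(t+1)}$ is, up to a factor depending on $k$, the best accuracy attainable with a list of size $o(N^k)$.

## V. CONCLUSION

Good conditioning, together with the coherence that suffices for a known solution, does not permit even polynomial list recovery when the solution is unknown. Under block coherence with $k\mu=n^{-\alpha}$ and $1/(2\alpha)$ not an integer, the list needs exactly the power $t=\lfloor1/(2\alpha)\rfloor$ of $N$ for $k\ge t$. A polynomial time estimator attains this power at any fixed accuracy relative to the norm of the data.

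The results concern the worst case. They do not conflict with the random Toeplitz experiments of [1], whose structure matrices are not block incoherent. Three questions remain open: a matching upper bound when $k\mu$ is constant, exact recovery without a lower bound on the nonzero entries, and the remaining factor of $N$ in the running time.
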